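# Which Controllers Survive a Stochastic Simulation Gap? Semiconcave Certificates and a Zero–One Law under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic simulation-gap function bounds the one-step *mean* error between a nominal model and a stochastic simulator. We determine which feedbacks work on every low-noise simulator that obeys such a bound. The model is of Euler type, with sampling time $\tau$ and bounded velocities. The gap is of order $\tau$, and the one-step variance is at most $\sigma^2\tau$. For any Borel state feedback held fixed as $\tau\to0$, we prove a zero–one law for reach-avoid and invariance specifications. At every horizon except one critical value, the worst-case violation probability either is $O(\sigma^2)$ uniformly in small $\tau$, or tends to one for every $\sigma>0$. The first alternative holds exactly when a *semiconcave* barrier function certifies that horizon. Under regularity conditions, Gaussian simulators already realize the second. For Lipschitz dynamics and gaps, a sufficiently fine symbolic reach-avoid controller with geometric margins acquires a certificate after a change of its lookup rule. In an example, additive Gaussian noise with zero gap reverses the motion of a robustly correct closed loop.

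## I. Introduction

Formal controller synthesis works with a mathematical model, while validation usually takes place in a more detailed simulator. Sangeerth, Lavaei and Jagtap [1] connect the two by a *stochastic simulation-gap function*, which bounds the difference between the nominal successor and the simulator's mean successor. They also assume a variance bound. They treat the gap as a bounded disturbance, synthesize a symbolic controller [2], [3], and state that the expected trajectory meets the specification. All their TurtleBot runs meet it individually, and they leave guarantees for true trajectories to future work. This raises a question: *for which controllers do a mean gap and a small variance give such a guarantee?*

Standard tools give sufficient conditions. Suppose a controller tolerates an extra disturbance $\delta\tau$ per step; see [4] for such margins. Chebyshev's inequality then bounds its violation probability on $[0,T]$ by $T\sigma^2/(\delta\tau)^2$, which is void under fast sampling. Limit theorems for discontinuous drifts [5] avoid this loss, but require every solution of the Krasovskii regularization to be correct. That requirement is tied to measurement errors and smooth Lyapunov functions [6], and one obstacle can make it unattainable.

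Semiconcave control-Lyapunov functions exist more generally than smooth ones [7], and nonsmooth ones have been used in sufficient conditions for stochastic stabilization [8]. Stochastic barrier certificates [9] have converses for a given noise law [10]. Moment uncertainty can be treated by dynamic programming at a fixed sampling time [11]. We are not aware of an earlier necessary and sufficient condition for a discontinuous feedback to tolerate small zero-mean noise uniformly in the sampling time.

**Key Contribution.** We show that this condition is the existence of a semiconcave certificate satisfying a first-order inequality in which the noise does not appear.

- Theorem III.2 is a converse at fixed $\tau\le\sigma^2/(4b^2)$, where $b$ bounds the speed. Its semiconcavity constant is explicit, of optimal order in $\sigma$, and independent of $\tau$ and of the dimension.
- Theorem IV.2 gives the characterization and the zero–one law, with no continuity assumption on the model, gap or feedback.
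- Theorem IV.5 shows that Gaussian noise with state-dependent covariance suffices for failure, under Assumption IV.4.
- Theorem IV.6 repairs sufficiently fine symbolic controllers, given Lipschitz data and geometric margins.

Two analytic case studies show that correctness against the gap is not sufficient, even for the expected trajectory, and that the Krasovskii condition is not necessary.

## II. System Description

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $A^\rho$ is the open $\rho$-neighborhood of a set $A$. For $K>0$, a function $V:\mathbb R^n\to\mathbb R$ is *$K$-semiconcave* if $V-K\|\cdot\|^2$ is concave. At every $x$ it then has a supergradient $\zeta$, meaning that
$$V(x+z)\le V(x)+\zeta^\top z+K\|z\|^2\quad\text{for all }z. \tag{1}$$
Moreover,
$$t\mapsto \frac{V(x+tv)-V(x)}{t}-Kt\|v\|^2\quad\text{is nonincreasing on }(0,\infty). \tag{2}$$
Its limit at $0$ is the directional derivative $DV(x;v)$, and $DV(x;v)\le\zeta^\top v$. If $V$ takes values in $[0,1]$, then $z=-\zeta/(2K)$ in (1) gives $\|\zeta\|\le2\sqrt K$, so $V$ is $2\sqrt K$-Lipschitz.

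Let $U$ be a finite input set and $\tau\in(0,1)$. The nominal model and the simulator are
$$\Sigma:\ x^+=x+\tau g(x,u),\qquad \hat\Sigma:\ x^+=\hat f(x,u,w),$$
where $x\in\mathbb R^n$, the map $\hat f$ is Borel, and $w$ is i.i.d. over time. Both nominal models in [1] have this form. Given a gap rate $\gamma(x,u)\in[0,\infty)^n$, let $\mathcal S(\tau,\sigma)$ be the class of simulators that satisfy, for all $x,u,i$,
$$\big|\mathbb E\hat f_i(x,u,w)-x_i-\tau g_i(x,u)\big|\le\tau\gamma_i(x,u),\qquad \sum_{j=1}^n\operatorname{Var}\hat f_j(x,u,w)\le\sigma^2\tau .$$
Thus $\tau\gamma$ is the gap function of [1], which we take to be valid. The scaling is that of a discretized diffusion.

Fix a feedback $\kappa:\mathbb R^n\to U$, and put
$$\Phi(x,u)=g(x,u)+[-\gamma(x,u),\gamma(x,u)],\qquad \Phi(x)=\Phi(x,\kappa(x)).$$
The synthesis in [1] concerns the inclusion
$$x^+\in x+\tau\Phi(x). \tag{3}$$

**Assumption II.1.** Throughout, $g,\gamma,\kappa$ are Borel, and there is $b>0$ with $\|v\|\le b$ for all $x$, $u$ and $v\in\Phi(x,u)$.

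Let the target $G$ and the unsafe set $O$ be disjoint Borel sets. A compact state set is modeled by including its complement in $O$. Put $D=\mathbb R^n\setminus(G\cup O)$, and let $X_0\subset D$ be a nonempty set of initial states. We index the two specifications by $\ell\in\{0,1\}$.

- **Reach-avoid** ($\ell=1$). Let $R$ be the first step at which the run enters $G$ without having met $O$. The run violates the specification with horizon $T$ if $\tau R>T$.
- **Invariance** ($\ell=0$, $G=\emptyset$). Let $R$ be the first step in $O$. The run violates the specification with horizon $T$ if $\tau R\le T$.

In both cases $R=\infty$ if there is no such step. Let $p_{\tau,\sigma}(T)$ be the supremum of the violation probability over $X_0$ and $\mathcal S(\tau,\sigma)$.

> **Problem II.2.** (i) Characterize the feedbacks and horizons for which $p_{\tau,\sigma}(T)\to0$ as $\sigma\to0$, uniformly in small $\tau$. (ii) Obtain such a feedback from a symbolic controller designed for (3).

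## III. Certificate Framework

In this section $\tau$ is fixed, so $g,\gamma,\kappa$ may depend on it. Define the loss
$$\Psi=1-(1-\tau)^R\quad(\ell=1),\qquad \Psi=(1-\tau)^R\quad(\ell=0).$$
Its mean is the violation probability for an independent geometric horizon. For a given simulator, $J(x)=\mathbb E_x\Psi$ equals $1$ on $O$ and $0$ on $G$, and
$$J(x)=\tau\ell+(1-\tau)\,\mathbb E J(x^+)\quad\text{on }D. \tag{4}$$
Let $P_{\tau,\sigma}(x)$ be the supremum of $J(x)$ over $\mathcal S(\tau,\sigma)$.

For $V:\mathbb R^n\to[0,1]$, let $\mathcal TV$ equal $1$ on $O$ and $0$ on $G$, and set
$$\mathcal TV(x)=\tau\ell+(1-\tau)\sup_{v\in\Phi(x)}V(x+\tau v)\quad\text{on }D.$$
A *$(\tau,K)$-certificate* is a $K$-semiconcave function $V:\mathbb R^n\to[0,1]$ with $V\ge\mathcal TV$.

**Lemma III.1.** Every $(\tau,K)$-certificate satisfies $P_{\tau,\sigma}\le V+K\sigma^2$.

*Proof.* Fix a simulator and put $m=\sup(J-V)_+$. Outside $D$ we have $J\le V$. For $x\in D$ and $y=\mathbb Ex^+$, inequality (1) gives $\mathbb EV(x^+)\le V(y)+K\sigma^2\tau$. Hence, by (4),
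$$J(x)-V(x)\le(1-\tau)\big(\mathbb EJ(x^+)-V(y)\big)\le(1-\tau)(m+K\sigma^2\tau).$$
It follows that $m\le K\sigma^2$. ∎

For the converse, we first let the simulator use any variance, at price $K$. This produces a concave envelope, as in the splitting technique of Aumann and Maschler [12]. The resulting steps may exceed the variance bound. They cannot be replaced by approximations, because $\kappa$ is discontinuous. Instead, the simulator waits at its current state and executes the desired step *exactly* with a small probability. A rare jump supplies the required mean.

**Theorem III.2.** Let $\sigma^2\ge4b^2\tau$ and
$$K=\frac{2}{\sigma^2}+\frac{4b^2}{\sigma^4}.$$
There is a $(\tau,K)$-certificate $V$ such that
$$V\le P_{\tau,\sigma}+(1+2b\sqrt K)\,\tau\quad\text{on }D.$$

*Proof.* **Step 1: the certificate.** For any $W:\mathbb R^n\to[0,1]$, define
$$\mathcal HW(y)=\sup\big\{\mathbb EW(Y)-K\,\mathbb E\|Y-y\|^2:\ Y\text{ finitely valued},\ \mathbb EY=y\big\}.$$
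Then $W\le\mathcal HW\le1$. The function $\mathcal HW(y)-K\|y\|^2$ is the supremum of $\mathbb E[W(Y)-K\|Y\|^2]$ subject to $\mathbb EY=y$. Mixing laws shows that it is concave.

In the supremum norm, $\mathcal H$ is nonexpansive and $\mathcal T$ is a $(1-\tau)$-contraction. Let $V=\mathcal H\mathcal TV$ be the fixed point, and put $W=\mathcal TV$. Since $V\ge W$, the function $V$ is a $(\tau,K)$-certificate.

**Step 2: one admissible transition.** Fix $\epsilon>0$ and $x\in D$. Put $A=\sup_{v\in\Phi(x)}V(x+\tau v)$, so that $W(x)\ge A-\tau$. Choose $y\in x+\tau\Phi(x)$ and a finitely valued $Y$ with mean $y$ such that
$$\mathbb EW(Y)-Ks\ge A-\epsilon,\qquad s=\mathbb E\|Y-y\|^2 .$$
We construct a finitely valued $x^+$ with mean $y$, total variance at most $\sigma^2\tau$, and
$$\mathbb EW(x^+)\ge A-\epsilon. \tag{5}$$
If $s\le\sigma^2\tau$, take $x^+=Y$. Otherwise put
$$p=\frac{\sigma^2\tau}{2s}<\frac12,\qquad q=\frac{2b^2\tau}{\sigma^2}\le\frac12,$$
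and use the mixture
$$x^+=\begin{cases}Y&\text{with probability }p,\\ x+\dfrac{1-p}{q}(y-x)&\text{with probability }q,\\ x&\text{with probability }1-p-q.\end{cases}$$
Its mean is $y$. Its total variance is
$$ps+\Big(p+\frac{(1-p)^2}{q}-1\Big)\|y-x\|^2\le ps+\frac{b^2\tau^2}{q}=\sigma^2\tau .$$
Since $0\le W\le1$,
$$\mathbb EW(x^+)\ge p(A-\epsilon+Ks)+(1-p)(A-\tau)-q\ge A-\epsilon+\tfrac12K\sigma^2\tau-\tau-q .$$
The last three terms cancel by the choice of $K$, which proves (5).

**Step 3: the simulator.** Fix $x_0\in D$. The set $C$ of states reachable from $x_0$ by these transitions is countable. Use them at the pairs $(x,\kappa(x))$ with $x\in C\cap D$, and use $\Sigma$ at all other pairs. This defines a Borel simulator in $\mathcal S(\tau,\sigma)$.

Outside $D$ we have $W=J$. By (4) and (5), $m=\sup_C(W-J)_+$ satisfies $m\le(1-\tau)(m+\epsilon)$, so $m\le\epsilon/\tau$. Letting $\epsilon\to0$ gives $W(x_0)\le P_{\tau,\sigma}(x_0)$. Finally, with $A$ taken at $x_0$, the Lipschitz bound gives
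$$V(x_0)\le A+2b\sqrt K\,\tau\le W(x_0)+(1+2b\sqrt K)\tau.\qquad∎$$

**Remark III.3.** The order $\sigma^{-4}$ cannot be improved. Consider invariance with $n=1$, $\Phi\equiv\{1\}$ and $O=(-\infty,0]$. By the Dubins–Savage inequality [13], a martingale started at $0$ reaches $d$ plus $c$ times its accumulated conditional variance with probability at most $1/(1+cd)$. Taking $c=\sigma^{-2}$ and $d=3\sigma^2$ gives $P_{\tau,\sigma}(3\sigma^2)\le1/4$. Every certificate has $V(0)=1$, so $V(3\sigma^2)\le1/2$ forces $2\sqrt K\ge1/(6\sigma^2)$.

## IV. Formal Characterization of Transfer

We now hold $g,\gamma,\kappa$ fixed and let $\tau\to0$. A *certificate* is a function $V:\mathbb R^n\to[0,1]$ that is $K$-semiconcave for some $K$ and satisfies
$$V=1\ \text{ on }O,\qquad DV(x;v)\le V(x)-\ell\quad\text{for all }x\in D,\ v\in\Phi(x). \tag{6}$$
The constant $1$ is always a certificate. Define
$$a^*=\inf_{V}\ \sup_{X_0}V,\qquad T^*=-\log|a^*-\ell|\in[0,\infty],$$
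where the infimum is over certificates. Call a horizon $T\in(0,\infty)$ *certified* if some certificate satisfies
$$\sup_{X_0}V<1-e^{-T}\quad(\ell=1),\qquad\qquad \sup_{X_0}V<e^{-T}\quad(\ell=0).$$
Equivalently, $T>T^*$ for reach-avoid and $T<T^*$ for invariance.

The next lemma uses semiconcavity to carry a pointwise inequality to the limit without any continuity of $\kappa$.

**Lemma IV.1.** For every $\sigma>0$, we have $\liminf_{\tau\to0}\sup_{X_0}P_{\tau,\sigma}\ge a^*$.

*Proof.* Take a sequence $\tau\to0$ realizing the lower limit $a$, and let $V_\tau$ be given by Theorem III.2. The constant $K$ does not depend on $\tau$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a $K$-semiconcave $V:\mathbb R^n\to[0,1]$. It satisfies $V=1$ on $O$ and $V\le a$ on $X_0$.

Let $x\in D$ and $v\in\Phi(x)$. The inequality $V_\tau\ge\mathcal TV_\tau$ gives
$$\frac{V_\tau(x+\tau v)-V_\tau(x)}{\tau}\le V_\tau(x+\tau v)-\ell .$$
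By (2), for every $t\ge\tau$,
$$\frac{V_\tau(x+tv)-V_\tau(x)}{t}\le V_\tau(x+\tau v)-\ell+Kb^2t .$$
Letting $\tau\to0$ and then $t\to0$ gives (6). Hence $a^*\le a$. ∎

**Theorem IV.2 (zero–one law).** Consider either specification under Assumption II.1, and let $T\in(0,\infty)$ with $T\ne T^*$.

(a) If $T$ is certified, there are $C,\tau_0>0$ such that $p_{\tau,\sigma}(T)\le C\sigma^2$ for all $\tau\le\tau_0$ and all $\sigma\ge0$.

(b) Otherwise, $\lim_{\tau\to0}p_{\tau,\sigma}(T)=1$ for every $\sigma>0$.

*Proof.* (a) Choose a $K$-semiconcave certificate $V$ and $\epsilon>0$ such that
$$\sup_{X_0}V-\ell+4\epsilon<(1-2\ell)e^{-T}.$$
Until the run leaves $D$, write $x_{k+1}=x_k+\tau v_k+\xi_k$. Here $v_k\in\Phi(x_k)$, and $\xi_k$ has conditional mean zero and conditional second moment at most $\sigma^2\tau$. Put $\xi_k=0$ afterwards. Let $\zeta_k$ be the supergradient of least norm at $x_k+\tau v_k$. By (1), (2) and (6),
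$$V(x_{k+1})-\ell\le(1+\tau)(V(x_k)-\ell)+Kb^2\tau^2+\zeta_k^\top\xi_k+K\|\xi_k\|^2 .$$
Put $Z_k=(1+\tau)^{-k}(V(x_k)-\ell)$ and $N=\lfloor T/\tau\rfloor$. For $k\le N$, up to and including the exit step from $D$,
$$Z_k\le Z_0+Kb^2T\tau+\sum_{j<k}(1+\tau)^{-j-1}\zeta_j^\top\xi_j+K\sum_{j<N}\|\xi_j\|^2 .$$
For small $\tau$, the second term is at most $\epsilon$. The third is a martingale with variance at most $4KT\sigma^2$. The fourth has mean at most $KT\sigma^2$. By the Kolmogorov and Markov inequalities, outside an event of probability at most $KT(4\epsilon^{-2}+\epsilon^{-1})\sigma^2$,
$$Z_k<(1-2\ell)e^{-T}-\epsilon\quad\text{for all these }k. \tag{7}$$

For invariance, entering $O$ at a step $k\le N$ gives $Z_k=(1+\tau)^{-k}\ge e^{-T}$, contradicting (7). For reach-avoid, entering $O$ gives $Z_k=0$. Remaining in $D$ through step $N$ gives $Z_N\ge-(1+\tau)^{-N}>-e^{-T}-\epsilon$ for small $\tau$. Both contradict (7), so the run reaches $G$ in time.

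(b) By Lemma IV.1 and a diagonal choice, there are noise levels $\sigma_\tau\to0$, initial states in $X_0$, and simulators in $\mathcal S(\tau,\sigma_\tau)$ for which $\liminf_{\tau\to0}\mathbb E\Psi\ge a^*$.

We also have $\mathbb P(\Psi>a^*+\epsilon)\to0$ for every $\epsilon>0$. This is trivial if $a^*=1$. Otherwise it follows from (a), applied to certified horizons approaching $T^*$. Since $\Psi$ is bounded, $\mathbb E(\Psi-a^*)_+\to0$. Together with the lower bound on the mean, this gives $\mathbb E|\Psi-a^*|\to0$.

Consequently $(1-\tau)^R\to e^{-T^*}$ in probability, and so $\tau R\to T^*$ in probability in $[0,\infty]$. Here $T<T^*$ for reach-avoid and $T>T^*$ for invariance, so the violation probability tends to one. Finally, $\mathcal S(\tau,\sigma_\tau)\subset\mathcal S(\tau,\sigma)$ for small $\tau$. ∎

**Remark IV.3.** For $T\neq T^*$, a guaranteed success probability of one percent, at one positive noise level and along one sequence $\tau\to0$, therefore implies a success probability of $1-O(\sigma^2)$. The proof of (a) uses only conditional moments, so it also covers simulators with memory and all solutions of (3).

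The order $\sigma^2$ is sharp if $O\ne\emptyset$ and some $x_0\in X_0$ lies outside $\overline G$. To see this, fix $o\in O$. Near $x_0$, replace the nominal successor $y$ by $o$ or by $2y-o$, each with probability $c\sigma^2\tau$ for a small constant $c$.

The simulators constructed so far have atoms and can land on sets of measure zero. For regular controllers, this ability is not needed.

**Assumption IV.4.**

1. The maps $g$ and $\gamma$ are continuous in $x$.
2. The set $O$ and each set $\kappa^{-1}(u)$ are contained in the closures of their interiors.
3. For reach-avoid, $\operatorname{dist}(G,O)>0$, and the value $a^*_\rho$ obtained by replacing $G$ with $G^\rho$ tends to $a^*$ as $\rho\downarrow0$.

Condition 2 holds for unions of grid cells. The limit in condition 3 holds, in particular, if no horizon is certified for some slightly enlarged target, since then $a^*_\rho=a^*=1$ for small $\rho$.

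**Theorem IV.5.** Under Assumptions II.1 and IV.4, Theorem IV.2(b) remains true when $\mathcal S(\tau,\sigma)$ is restricted to simulators with nondegenerate Gaussian transition laws, whose covariance may depend on the state.

*Proof.* It suffices to prove Lemma IV.1 for this class. Fix $\sigma>0$. Consider the countably many pairs $(\theta,S)$ with rational entries such that $\theta\in[-1,1]^n$, $S\succ0$ and $\operatorname{tr}S\le\sigma^2$. Put
$$v_\theta(x)=g(x,\kappa(x))+\operatorname{diag}(\theta)\gamma(x,\kappa(x)).$$
By contraction, there is a Borel function $F_\tau:\mathbb R^n\to[0,1]$ that equals $1$ on $O$ and $0$ on $G$ and satisfies, on $D$,
$$F_\tau(x)=\tau\ell+(1-\tau)\sup_{\theta,S}\mathbb EF_\tau\big(x+\tau v_\theta(x)+\sqrt\tau S^{1/2}w\big),\qquad w\sim N(0,I). \tag{8}$$
On $O$, (8) holds with "$\ge$". Choosing at each state the first $\epsilon$-optimal pair defines a Gaussian simulator with $J\ge F_\tau-\epsilon/\tau$. It remains to show that $a:=\liminf_{\tau\to0}\sup_{X_0}F_\tau$ is at least $a^*$.

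Take $\tau_j\to0$ realizing $a$. Following the half-relaxed limit method [14], set
$$F(x)=\liminf_{j\to\infty,\ x'\to x}F_{\tau_j}(x').$$
This function is lower semicontinuous, is at most $a$ on $X_0$, and equals $1$ on the interior of $O$.

**Step 1: test functions.** Suppose that $\phi$ is smooth near $x\notin\overline G$ and that $F-\phi$ has a local minimum at $x$. Without changing the gradient or Hessian at $x$, we may assume that $\phi$ is smooth everywhere, that $\phi(x)=F(x)$, that $\phi<F$ elsewhere, and that $\phi=-1$ outside a ball.

Let $x_j$ minimize $F_{\tau_j}-\phi$ to within $\tau_j^2$. Along a subsequence, $x_j\to x$ and $F_{\tau_j}(x_j)\to F(x)$. Insert
$$F_{\tau_j}(\cdot)\ge F_{\tau_j}(x_j)+\phi(\cdot)-\phi(x_j)-\tau_j^2$$
into (8) at $x_j$, expand $\phi$, and divide by $\tau_j$. For every $(\theta,S)$ and every limit point $v$ of $v_\theta(x_j)$, this gives
$$\nabla\phi(x)^\top v+\tfrac12\operatorname{tr}\big(S\nabla^2\phi(x)\big)\le F(x)-\ell .$$
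Letting $S$ approach rank-one matrices of trace $\sigma^2$ yields
$$\lambda_{\max}(\nabla^2\phi(x))\le B\,(1+\|\nabla\phi(x)\|),\qquad B=2\max(1,b)/\sigma^2. \tag{9}$$
If $\kappa$ is constant near $x$, letting $S\to0$ yields
$$\nabla\phi(x)^\top v\le F(x)-\ell\quad\text{for all }v\in\Phi(x). \tag{10}$$

**Step 2: semiconcavity.** Fix $0<\rho<\operatorname{dist}(G,O)$ and put $\Omega=\{x:\operatorname{dist}(x,G)>\rho/8\}$, with $\Omega=\mathbb R^n$ if $G$ is empty. Choose $r<\rho/16$ so small that $2/r^2>B(1+2/r)$. For $z\in\Omega$, consider
$$\phi(x)=F(z)-\frac{2\|x-z\|}{r}+\frac{\|x-z\|^2}{r^2}\quad\text{on }\|x-z\|\le r .$$
We have $\phi\le F$ at the center and on the boundary. Elsewhere, $\|\nabla\phi\|\le2/r$ and the radial second derivative is $2/r^2$. So (9) excludes a negative minimum of $F-\phi$. Thus $F\ge\phi$, and $F$ is locally $(2/r)$-Lipschitz on $\Omega$.

Every smooth function touching $F$ from below in $\Omega$ therefore has gradient of norm at most $2/r$. By (9), its Hessian is at most $(2/r^2)I$. A continuous function is locally concave if all smooth functions touching it from below have negative semidefinite Hessian at the contact point [15]. Hence $F-\|\cdot\|^2/r^2$ is locally concave on $\Omega$.

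Take a smooth cutoff $\chi:\mathbb R^n\to[0,1]$ with bounded first and second derivatives, equal to $0$ on $G^{\rho/4}$ and to $1$ outside $G^{\rho/2}$. Then $V=\chi F$ is locally semiconcave with a uniform constant, and so is semiconcave on $\mathbb R^n$. By continuity and condition 2, $V=1$ on $O$.

**Step 3: the decrease condition.** Let $x\notin G^\rho$. By condition 2 and Alexandrov's theorem, there are points $z_i\to x$, interior to $\kappa^{-1}(\kappa(x))$, at which $F$ has a second-order expansion. At each of them a quadratic touches $F$ from below. Thus (10) holds at $z_i$ with gradient $\nabla F(z_i)=\nabla V(z_i)$.

By (1), a limit point $\zeta$ of these gradients is a supergradient of $V$ at $x$. Condition 1 now gives $DV(x;v)\le\zeta^\top v\le V(x)-\ell$ for all $v\in\Phi(x)$. So $V$ is a certificate for the target $G^\rho$, and $a^*_\rho\le a$. Letting $\rho\downarrow0$ completes the proof. ∎

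### A. Controller Synthesis

Consider a symbolic reach-avoid controller with design step $h$, margin $\rho>0$ and horizon $T_0$. By this we mean finitely many nonempty compact cells $Q_i$, with inputs $u_i$ and ranks $r_i\in[0,T_0]$, such that:

- the cells cover $X_0$, and $\operatorname{dist}(Q_i,O)\ge\rho$;
- if $r_i=0$, then $Q_i^\rho\subset G$;
- if $r_i>0$ and $y\in Q_i$, then $y+h\Phi(y,u_i)\subset\bigcup\{Q_j:r_j\le r_i-h\}$.

Such ranks come from the reachability fixed-point iteration [3]. We keep this table and change how it is read. The rule adapts extremal aiming [16] and the inf-convolution feedback of [17].

**Theorem IV.6.** Suppose that each $\Phi(\cdot,u)$ is $L$-Lipschitz in the Hausdorff distance, with $L>0$. Let $\alpha>0$, $\beta=2L+\alpha$ and $\mu=hb^2/(2L)$, and assume $\mu e^{\beta T_0}<\rho^2$. Let $\kappa(x)=u_i$ for the first index attaining
$$E(x)=\min_i e^{\beta r_i}\big(\operatorname{dist}(x,Q_i)^2+\mu\big).$$
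Then
$$T^*\le-\log\big(e^{-\beta T_0/\alpha}-(\mu/\rho^2)^{1/\alpha}\big)<\infty,$$
and Theorem IV.2(a) applies to every larger horizon.

*Proof.* The function $E$ is an infimum of quadratics with uniformly bounded Hessians, so it is semiconcave. We have $E\ge\mu$ everywhere, $E\ge\rho^2$ on $O$, and $E\le\mu e^{\beta T_0}$ on $X_0$.

Let $x\in D$ with $E(x)<\rho^2$. Let $i$ be the selected index, let $y\in Q_i$ be nearest to $x$, and put $m=\|x-y\|^2+\mu$. Since $\|x-y\|<\rho$ and $x\notin G$, we have $r_i>0$. For $v'\in\Phi(y,u_i)$, minimality of $i$ gives $e^{\beta h}m\le\|x-y-hv'\|^2+\mu$. Therefore
$$2(x-y)^\top v'\le hb^2-\beta m .$$
Given $v\in\Phi(x,u_i)$, choose $v'$ within $L\|x-y\|$ of $v$. Since $hb^2=2L\mu$, we obtain $2(x-y)^\top v\le-\alpha m$. The quadratic $e^{\beta r_i}(\|\cdot-y\|^2+\mu)$ touches $E$ from above at $x$, so $DE(x;v)\le-\alpha E(x)$.

Now put
$$V=\min\big\{1,\ 1-(\mu/E)^{1/\alpha}+(\mu/\rho^2)^{1/\alpha}\big\}.$$
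This is a concave, nondecreasing, Lipschitz function of $E$, so it is semiconcave. It takes values in $[0,1]$ and equals $1$ on $O$. At points of $D$ with $E<\rho^2$, we have $DV\le-(\mu/E)^{1/\alpha}\le V-1$. At the other points, $V=1$ is maximal and $DV\le0$. Hence $V$ is a certificate, and its values on $X_0$ give the bound. ∎

As $h\to0$ with $\rho$ and $T_0$ fixed, the bound tends to $(1+2L/\alpha)T_0$, which is close to $T_0$ for large $\alpha$.

## V. Case Studies

**A. An integrator whose motion is reversed by noise.** Sliding along the intersection of two switching surfaces is known to depend on how the switching is perturbed [18]. We use this effect. Let $n=3$, $g(x,u)=u$, and
$$X_0=\{0\},\qquad G=\{x_3\ge1\},\qquad O=\{x_3\le-1\}.$$
Choose $0.45<\alpha_2<\alpha_1<0.55$ with $1,\alpha_1,\alpha_2$ rationally independent. With $s_i=\mathbf 1\{x_i\ge0\}$, define the four-input controller
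$$\kappa(x)=\big(\alpha_1-s_1,\ \alpha_2-s_2,\ 4|s_1-s_2|-1\big).$$

*The controller is correct for (3) with a positive gap.* Let $\gamma_i\equiv\gamma_0\le0.01$. For $i=1,2$, the variable $z_i=x_i/\tau$ stays in $[\alpha_i-1-\gamma_0,\alpha_i+\gamma_0]\subset[-0.56,0.56]$. Modulo one, $(z_1,z_2)$ follows the rotation by $(\alpha_1,\alpha_2)$, with error at most $\gamma_0$ per coordinate and step. We have $s_1\ne s_2$ whenever one residue lies in $(0,0.44)$ and the other in $(0.56,1)$. This open subset of the torus has area greater than $3/8$.

Take a continuous minorant of its indicator with integral greater than $3/8$. By uniform equidistribution, there is $m$ such that its average over every orbit segment of length $m$ exceeds $3/8$. By compactness and uniform continuity, the same holds for the perturbed segments when $\gamma_0>0$ is small.

Thus $x_3$ gains at least $0.49m\tau$ in each block of $m$ steps, and drops by at most $1.01m\tau$ within a block. For $\tau\le0.4/m$, every solution of (3) reaches $G$ by time $3$ without meeting $O$.

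*The controller fails on a simulator with zero gap.* Consider
$$x^+=x+\tau u+\sigma\sqrt{\tau/2}\;w\,(1,1,0),\qquad w\sim N(0,1).$$
The difference $d=x_1-x_2$ obeys $d^+=d+\tau(\alpha_1-\alpha_2-s_1+s_2)$. It decreases only when it is positive, so $d>-\tau$ at all times.

Let $I_j$ indicate that $x_1<0\le x_2$ at step $j$. Then $I_0=0$, and $I_j=1$ requires $x_2\in[0,\tau)$. The Gaussian density bound gives $\mathbb EI_j\le\sqrt\tau/\sigma$. Since $|s_1-s_2|=s_1-s_2+2I_j$ at step $j$, summation gives
$$x_3(k)\le-0.6\,k\tau+4\tau+8\tau\sum_{j<k}I_j .$$
Let $\tau\le0.01$ and $k=\lfloor2/\tau\rfloor$. By Markov's inequality, the last term is at most $0.15$ with probability at least $1-110\sqrt\tau/\sigma$. On that event, the run enters $O$ by time $2$ without visiting $G$. Hence $T^*=\infty$ by Theorem IV.2(a).

If also $\sigma\ge110\sqrt\tau$, taking expectations shows that the *expected* trajectory enters $O$ before $G$. The expected-trajectory assertion in [1] therefore needs further hypotheses, even for a linear model with additive noise.

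**B. Passing an obstacle.** Let $n=2$, $U=\{-1,1\}$, $g(x,u)=(1,u)$, $\gamma=(0,1/4)$, and
$$X_0=\{0\}\times[-4,4],\qquad O=[2,3]\times[-\tfrac12,\tfrac12],\qquad G=\{x_1\ge4\}.$$

*No state feedback passes the Krasovskii test.* The regularized inclusion is bounded and upper semicontinuous, with compact convex values. Its reachable set at time $2$ from the connected set $X_0$ is therefore connected [19]. That set lies on the line $x_1=2$ and contains points with $x_2\ge3/2$ and with $x_2\le-3/2$. Hence it meets $O$.

*Nevertheless, a feedback transfers.* Take $\kappa=1$ for $x_2\ge0$ and $\kappa=-1$ otherwise. Choose smooth functions $\varphi,\psi:\mathbb R\to[0,1]$ with bounded first and second derivatives. Let $\varphi(t)=e^{t-5}$ for $t\le4$. Let $\psi$ be nondecreasing, equal to $0$ for $t\le-1/2$ and to $1$ for $t\ge0$. Put
$$V(x)=1-\varphi(x_1)\,\psi(|x_2|-x_1/2).$$
This is the minimum of two smooth functions with bounded Hessians, so it is semiconcave. It equals $1$ on $O$ and $1-e^{-5}$ on $X_0$. The argument of $\psi$ increases along every $v\in\Phi(x)$, so (6) holds. Hence $T^*\le5$, and $p_{\tau,\sigma}(T)=O(\sigma^2)$ for every $T>5$, uniformly in small $\tau$.

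The expected trajectory can be misleading here too. Start at the origin, add $\pm2\tau$ to $x_2$ with equal probabilities at the first step, and follow $\Sigma$ afterwards. For small $\tau$ both runs succeed, while their mean passes through $O$.

## VI. Conclusion and Future Work

Under fast sampling, and away from one critical horizon, a mean gap and a small variance guarantee a reach-avoid or invariance specification exactly when the feedback has a semiconcave certificate for that horizon. Without one, some simulator obeying both bounds causes failure with probability close to one.

The results concern memoryless feedback with exact state measurements and make no claim at $T=T^*$. We also give no algorithm for deciding whether a certificate exists. Natural next problems are a finite test for polyhedral controllers and a converse for controllers with memory.

## References

[1] P. Sangeerth, A. Lavaei, and P. Jagtap, "Towards certified sim-to-real transfer via stochastic simulation-gap functions," arXiv:2603.20672, 2026.

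[2] G. Reissig, A. Weber, and M. Rungger, "Feedback refinement relations for the synthesis of symbolic controllers," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] M. Rungger and M. Zamani, "SCOTS: A tool for the synthesis of symbolic controllers," in *Proc. HSCC*, 2016.

[4] Y. Ait Si, A. Girard, and A. Saoud, "Specification-aware robustness margins for symbolic controllers," arXiv:2606.28143, 2026.

[5] N. Gast and B. Gaujal, "Markov chains with discontinuous drifts have differential inclusion limits," *Performance Evaluation*, vol. 69, 2012.

[6] Y. S. Ledyaev and E. D. Sontag, "A Lyapunov characterization of robust stabilization," *Nonlinear Anal.*, vol. 37, 1999.

[7] L. Rifford, "Existence of Lipschitz and semiconcave control-Lyapunov functions," *SIAM J. Control Optim.*, vol. 39, 2000.

[8] P. Osinenko, G. Yaremenko, and G. Malaniya, "On stochastic stabilization via nonsmooth control Lyapunov functions," *IEEE Trans. Autom. Control*, vol. 68, 2023.

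[9] S. Prajna, A. Jadbabaie, and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[10] B. Xue, "Sufficient and necessary barrier-like conditions for safety and reach-avoid verification of stochastic discrete-time systems," arXiv preprint, 2024.

[11] I. Yang, "A dynamic game approach to distributionally robust safety specifications for stochastic systems," *Automatica*, vol. 94, 2018.

[12] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[13] L. E. Dubins and L. J. Savage, "A Tchebycheff-like inequality for stochastic processes," *Proc. Natl. Acad. Sci. USA*, vol. 53, 1965.

[14] G. Barles and P. E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Anal.*, vol. 4, 1991.

[15] O. Alvarez, J.-M. Lasry, and P.-L. Lions, "Convex viscosity solutions and state constraints," *J. Math. Pures Appl.*, vol. 76, 1997.

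[16] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[17] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[18] M. R. Jeffrey, G. Kafanas, and D. J. W. Simpson, "Jitter in piecewise-smooth dynamical systems with intersecting discontinuity surfaces," *Int. J. Bifurcation Chaos*, vol. 28, 2018.

[19] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Ch. 2. Springer, 1984.
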